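# SHARP ASYMPTOTICS OF THE REPEATED MEDIAN SLOPE FOR ARBITRARY DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a monotone standardization, the repeated median slope is shown to be asymptotically normal uniformly over all designs without ties. For Hölder continuous error densities we find its distribution up to a polynomially small error. The normal approximation has error $O(1/\log n)$ for every such design, and this order is exact for Gaussian data. The expansion accounts for the finite-sample variances reported by Hössjer, Rousseeuw and Croux (1994). We also find the limit for every carrier distribution with finite mean, allowing point masses. In one case the estimator is not asymptotically linear.

*Key words and phrases.* Berry–Esseen bound, fixed design, repeated median, second-order expansion, simple linear regression.

## 1. Introduction

Suppose that we observe

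$$y_i=\alpha+\beta x_i+e_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the errors are i.i.d. with distribution $F$, density $f$ and median $0$. The carriers $x_i$ are either fixed, or i.i.d. with distribution $G$ and independent of the errors. Theil (1950) and Sen (1968) estimated $\beta$ by the median of all pairwise slopes. Siegel (1982) raised the breakdown point to 50% with the repeated median

$$\hat\beta_n=\operatorname*{med}_i\ \operatorname*{med}_{j:\,x_j\ne x_i}\frac{y_j-y_i}{x_j-x_i}.\tag{1.2}$$

Any convention may be used for the median of an even number of values.

The limit law of $\hat\beta_n$ is due to Hössjer, Rousseeuw and Croux (1994), cited below as HRC. Let $m$ be a median of $G$ and put $\sigma=1/(2f(0)E|X-m|)$. Their Theorem 3.1 states that

$$\frac{\sqrt n(\hat\beta_n-\beta)}{\sigma}=\frac1{\sqrt n}\sum_{i=1}^n\operatorname{sgn}(x_i-m)\operatorname{sgn}(e_i)+R_n,\qquad R_n=o_p(1).\tag{1.3}$$

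They assume that $f$ is positive and Hölder continuous of order $\eta$, that $G$ is continuous with a positive continuous density near $m$, and that $E|X|^{1+\eta}<\infty$. No rate is given for $R_n$, and their simulated variance at $n=40{,}000$ is still a quarter below its limit. They leave open carrier distributions with a gap or a point mass at the median, and they state a conjecture for fixed designs.

Later work on the repeated median treats the intercept [Hössjer, Rousseeuw and Ruts (1995)], numerical behavior [Rousseeuw, Croux and Hössjer (1995)] and computation [Matoušek, Mount and Netanyahu (1998)]. Limit theory under general conditions exists for the $L_1$ and Theil–Sen estimators [Knight (1998), Peng, Wang and Wang (2008)]. For (1.2) we know of no result stronger than (1.3).

We improve (1.3) in three directions. First, we remove all conditions on the design except the absence of ties (Theorem 3.1). In particular, (1.3) holds for every continuous $G$ with finite mean. It also holds for distinct fixed carriers that converge to such a $G$ together with their first absolute moments.

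Second, we determine the distribution of $\hat\beta_n$ up to a polynomially small error, uniformly in the design (Theorems 3.2 and 3.3). Under weaker assumptions than those of HRC it follows that

$$(\log n)R_n\to_d N\big(0,\,4(2+\theta^2)\big)\tag{1.4}$$

and, uniformly in $s$,

$$P\Big(\frac{\sqrt n(\hat\beta_n-\beta)}\sigma\le s\Big)=\Phi(s)+\frac{2\theta s\phi(s)}{\log n}+O\Big(\frac{\log\log n}{(\log n)^2}\Big).\tag{1.5}$$

Here $\Phi$ and $\phi$ are the standard normal distribution function and density, and $\theta=2+J_F+J_G$ with

$$J_F=\int\frac{f(y)/f(0)-1}{|2F(y)-1|}\,dF(y),\qquad J_G=\frac{E\big[|X-m|\log|2G(X)-1|\big]}{E|X-m|}.\tag{1.6}$$

Section 4 compares the expansion with the simulations of HRC.

Third, Section 5 gives the limit for every nondegenerate $G$ with finite mean. A point mass at the median can change the influence function, or destroy asymptotic linearity altogether. Like HRC, we consider only simple regression.

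## 2. A sign statistic

By equivariance we take $\alpha=\beta=0$ from now on. Write

$$\varepsilon=n^{-1/2},\qquad \ell=\log n,\qquad v(y)=2F(y)-1,\qquad V_j=v(e_j).$$

The $V_j$ are uniform on $(-1,1)$. We study $\hat\beta_n$ by inverting a statistic built from signs, as Sen (1968) did for the median of all slopes. Fix $t$, put $r_j=e_j-tx_j$, and define

$$D(x,y)=\frac1n\sum_j\operatorname{sgn}(x-x_j)\operatorname{sgn}(y-r_j),\qquad T^\pm(t)=\varepsilon\sum_i\operatorname{sgn}\Big(D(x_i,r_i)\pm\frac1{2n}\Big).$$

The integer $nD(x_i,r_i)$ is the number of slopes through the $i$th point that exceed $t$, minus the number below $t$. Almost surely no slope equals $t$, and then

$$T^-(t)>0\ \Rightarrow\ \hat\beta_n>t,\qquad T^+(t)<0\ \Rightarrow\ \hat\beta_n<t.\tag{2.1}$$

Let $u(x)=n^{-1}\sum_j\operatorname{sgn}(x-x_j)$; in Section 5, $u$ will instead be the expectation of this sum. Put $u_i=u(x_i)$ and

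$$Z(x,y)=\sqrt n\,\{D(x,y)-u(x)v(y)\},\qquad Z_0=\varepsilon\sum_i\operatorname{sgn}(u_ir_i),$$

$$\chi(p,z)=\operatorname{sgn}(p+\varepsilon z)-\operatorname{sgn}(p).$$

If the median of $F$ is unique, then

$$T^\pm(t)=Z_0+\varepsilon\sum_i\chi\big(u_iv(r_i),\,Z(x_i,r_i)\pm\varepsilon/2\big).\tag{2.2}$$

The function $\chi$ is nondecreasing in $z$. It equals $2\operatorname{sgn}z$ for $p$ strictly between $0$ and $-\varepsilon z$, and vanishes outside the corresponding closed interval.

The following picture motivates the proofs but is not used in them. Only points in a hyperbolic region $|uv|=O(\varepsilon)$ contribute to the sum in (2.2). As HRC discovered [their (2.17), (2.18) and Theorem B.1], such a region has mass of order $\varepsilon\log(1/\varepsilon)$, most of it near the origin. The four arms of the region are lighter only by a logarithm. We evaluate their contribution explicitly.

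## 3. Asymptotic distribution of the slope estimator

Two conditions on the errors will be used.

**(F)** $F(0)=1/2$, and $F$ has a bounded density $f$ that is continuous and positive at $0$.

**(H)** $|f(y)-f(y')|\le C|y-y'|^\eta$ for all $y,y'$, where $0<\eta\le1/2$.

In this section a *design* is any set of $n$ distinct numbers. Translating it does not change $\hat\beta_n$, so we place its sample median (the midpoint version) at $0$. Statements involving $G$ or $m$ refer to the carriers before translation. The $u_j$ run through the values $(2k-n-1)/n$, $1\le k\le n$. Moreover $u(0)=0$, $\operatorname{sgn}u_j=\operatorname{sgn}x_j$ and $Z_0=Z(0,0)$. Omitting a term with $u_j=0$, define

$$\xi_n=\varepsilon\sum_j\operatorname{sgn}(u_jV_j),\qquad \zeta_n=\varepsilon\sum_j\operatorname{sgn}(u_jV_j)\big(2+\log|u_jV_j|\big),\tag{3.1}$$

$$A_n(t)=\varepsilon\sum_j\operatorname{sgn}(x_j)\,v(tx_j),\tag{3.2}$$

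$$B_n(t)=\varepsilon\sum_j\operatorname{sgn}(x_j)\Big[(2+\log|u_j|)\,v(tx_j)+\int\frac{v(y+tx_j)-v(y)-v(tx_j)}{|v(y)|}\,dF(y)\Big].\tag{3.3}$$

The law of $(\xi_n,\zeta_n)$ depends on neither $F$ nor the design. The function $A_n$ is continuous and nondecreasing, and takes every value of modulus less than $(n-1)\varepsilon$.

**THEOREM 3.1.** *Assume* (F). *For every sequence of designs,*

$$A_n(\hat\beta_n)=\xi_n+o_p(1)\to_d N(0,1).\tag{3.4}$$

Since the sequence is arbitrary, the convergence is uniform over designs.

**COROLLARY 3.1.** *Assume* (F), *and let $G$ be continuous with finite mean. Then* (1.3) *holds for i.i.d. carriers from $G$. It also holds for distinct fixed carriers whose empirical distributions $G_n$ converge weakly to $G$, with $\int|x|\,dG_n\to\int|x|\,dG$.*

Weak convergence alone, as in the conjecture of HRC, is not enough. Start from $x_j=j/n$ and move the largest $\lfloor n^{3/4}\rfloor$ carriers beyond $n$. The weak limit is unchanged, but $|A_n(s\varepsilon)|\to\infty$ for each $s\neq0$. Hence $\sqrt n\hat\beta_n\to_p0$ by (3.4).

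For the second-order results, let $\lambda_N$ be the inverse of the odd increasing function

$$\Lambda_N(w)=w\max\{1,\log(N/|w|)\}.$$

Let $\xi\sim N(0,1)$ and $\zeta\sim N(0,2)$ be independent.

**THEOREM 3.2.** *Assume* (F) *and* (H), *and let $\kappa<\eta/4$. There is a constant $C=C(F,\eta,\kappa)$ such that the following hold for all $n\ge3$ and all designs. If $|A_n(t)|\le\ell$, then*

$$\Big|P(\hat\beta_n\le t)-E\,\Phi\big(A_n(t)+\lambda_{\sqrt n}(B_n(t)-\zeta)\big)\Big|\le Cn^{-\kappa}.\tag{3.5}$$

*For every $t$ we have $|B_n(t)|\le C|A_n(t)|$ and*

$$\Big|P(\hat\beta_n\le t)-\Phi(A_n(t))-\frac{2B_n(t)\phi(A_n(t))}{\ell}\Big|\le\frac{C\log\ell}{\ell^2}.\tag{3.6}$$

*In particular, $\sup_t|P(\hat\beta_n\le t)-\Phi(A_n(t))|\le C/\log n$.*

**THEOREM 3.3.** *Assume* (F) *and* (H). *Let the carriers be i.i.d. from a continuous $G$ with $E|X|^{1+\eta}<\infty$, and put $N=e^\theta\sqrt n$. Then, for some $c>0$,*

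$$\sqrt n\hat\beta_n/\sigma=\xi_n+\lambda_N(\zeta_n-\theta\xi_n)+O_p(n^{-c}),\tag{3.7}$$

$$\sup_s\big|P(\sqrt n\hat\beta_n/\sigma\le s)-P\big(\xi+\lambda_N(\zeta-\theta\xi)\le s\big)\big|=O(n^{-c}).\tag{3.8}$$

*Furthermore,* (1.4) *and* (1.5) *hold.*

**REMARK.** By (1.4), $R_n$ always has exact order $1/\log n$. If $\theta\ne0$, the Kolmogorov distance to the normal law is asymptotic to $2|\theta|\phi(1)/\log n$. This covers every log-concave $f$ satisfying the assumptions. Indeed, $f\circ F^{-1}$ is then concave, so $f(y)\ge f(0)(1-|v(y)|)$ and $J_F\ge-1$. Also $J_G>-1$, by Chebyshev's association inequality on each side of $m$. Thus $\theta>0$.

The proofs rest on six lemmas, all of which assume (F). Unless stated otherwise, constants depend only on $F$ and $\eta$, and $n$ is sufficiently large.

We begin with two elementary facts. By (F), $|v(y)|\ge c\min(1,|y|)$. Since $r_i$ has a bounded density,

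$$P(|v(r_i)|\le a)\le Ca\qquad\text{for all }a>0.\tag{3.9}$$

Next, if $\varepsilon|z|/|u_i|$ is small, the description of $\chi$ after (2.2) gives

$$E\chi(u_iv(r_i),z)=\frac{\varepsilon z}{|u_i|}\,q_i,\tag{3.10}$$

where $q_i$ is a weighted average of $f(y+tx_i)/f(y)$ over $|y|\le C\varepsilon|z|/|u_i|$.

Put $d(x)=\min(1,|tx|)$ and $K=\varepsilon\sum_jd(x_j)$. Write $Z=W+\Delta$, where

$$\Delta(x,y)=EZ(x,y)=\varepsilon\sum_j\operatorname{sgn}(x-x_j)\{v(y+tx_j)-v(y)\}.$$

The first lemma is the reason that no condition on the design is needed.

**LEMMA 3.1.**

(i) *$K\le C|A_n(t)|$, and $d(x)\le4\varepsilon K$ whenever $|u(x)|\le1/2$.*

(ii) *$|\Delta(x,y)|\le CK$ and $|\Delta(x,y)-\Delta(0,y)|\le CK|u(x)|$.*

(iii) *$|\Delta(x,y)-\Delta(x,0)|\le K\omega(y)$, where $\omega$ depends only on $F$ and $\omega(y)\to0$ as $y\to0$.*

(iv) *Under* (H), *$|\Delta(x,y)-\Delta(x,y')|\le CK|y-y'|^\eta$ and $|B_n(t)|\le CK$.*

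PROOF. (i) The terms of (3.2) have the same sign, and $|v(tx_j)|\ge c\,d(x_j)$. If $|u(x)|\le1/2$, at least $n/4$ carriers satisfy $|x_j|\ge|x|$.

(ii) We have $|v(y+tx_j)-v(y)|\le Cd(x_j)$. This gives the first bound, and also the second when $|u(x)|>1/2$. For the other $x$, note that

$$\sum_j|\operatorname{sgn}(x-x_j)-\operatorname{sgn}(-x_j)|=n|u(x)|.$$

The nonzero terms have $|x_j|\le|x|$, so (i) applies.

(iii) Let $|y|\le1$ and $g=v(y+h)-v(y)-v(h)$. If $|h|\le|y|^{1/2}$, then

$$|g|\le4|h|\sup\{|f(w)-f(0)|:|w|\le2|y|^{1/2}\}.$$

Otherwise $|g|\le C|y|\le C|y|^{1/2}\min(1,|h|)$. Sum these bounds over $h=tx_j$.

(iv) The difference $v(y+h)-v(y)-v(y'+h)+v(y')$ is bounded both by $C|h||y-y'|^\eta$ and by $C\min(1,|y-y'|)$. This proves the first claim. The first part of (3.3) is $O(K)$, by (i) and $\sum_j|\log|u_j||\le Cn$. The second part equals $-\int\{\Delta(0,y)-\Delta(0,0)\}|v(y)|^{-1}dF(y)$. It is $O(K)$ because $\int\min(1,|y|^\eta)|v(y)|^{-1}dF(y)<\infty$. □

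The next lemma is proved in Appendix A.

**LEMMA 3.2.** *If $|A_n(t)|\le\ell$, then with probability at least $1-C/n$ we have $\sup|W|\le C\sqrt\ell$ and, for all $x,x',y,y'$,*

$$|W(x,y)-W(x',y')|\le C\sqrt\ell\,\big(|u(x)-u(x')|+|v(y)-v(y')|+\varepsilon\ell\big)^{1/2}.\tag{3.11}$$

These bounds already give the leading term of $T^\pm$.

**LEMMA 3.3.** *Fix $s$ and choose $t=t_n$ with $A_n(t)=s$. Then $2T^\pm(t)/\ell=\xi_n-s+o_p(1)$.*

PROOF. Here constants may depend on $s$. The variable $Z_0-\xi_n$ has mean $-s$ and variance $O(\varepsilon K)$. Hence $Z_0=\xi_n-s+o_p(1)$, which is tight.

Work on the event of Lemma 3.2, where $\sup|Z|\le M-1$ with $M=C\sqrt\ell$. Call $i$ central if $|u_i|\le\ell^{-2}$ and $|v(r_i)|\le\ell^{-2}$. By Lemmas 3.1 and 3.2, there are constants $\gamma_n\to0$ with $|Z(x_i,r_i)\pm\varepsilon/2-Z_0|\le\gamma_n$ for all central $i$.

For $|z|\le M$, a noncentral $i$ can have $\chi(u_iv(r_i),z)\neq0$ only if $|u_iv(r_i)|\le\varepsilon M$. This forces $|u_i|>\ell^{-2}$ or $|u_i|<\varepsilon M\ell^2$. Summing the bound $\min(1,C\varepsilon M/|u_i|)$ from (3.9) over these two ranges, we see that the expected number of such indices is $O(\sqrt nM\log\ell)=o(\sqrt n\,\ell)$. With $S(z)=\varepsilon\sum_i\chi(u_iv(r_i),z)$, formula (2.2) therefore gives

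$$S(Z_0-\gamma_n)-o_p(\ell)\le T^\pm(t)\le S(Z_0+\gamma_n)+o_p(\ell).$$

Now fix $z$. For $\varepsilon\ell\le|u_i|\le1/2$, Lemma 3.1(i) gives $|tx_i|\le C\varepsilon$, so $q_i\to1$ uniformly in (3.10). These indices contribute $z\ell/2+o(\ell)$ to $ES(z)$. By (3.9), the others contribute $O(\log\ell)$. Since $\operatorname{Var}S(z)\le4$, we get $2S(z)/\ell\to_pz$. By monotonicity the convergence is uniform on bounded sets, and the lemma follows. □

In the next two lemmas we assume (H) and $|A_n(t)|\le\ell$. We write $R=O^*(a)$ if $P(|R|>C\ell^Ca)\le C/n$. Let $\rho=n^{-1/4}$, and take $M=C\ell$ so large that $\sup|W|+\sup|\Delta|\le M-1$ on the event of Lemma 3.2. Put

$$\Gamma(z,v)=\operatorname{sgn}(z)\min(1/\rho,\,|z|/|v|).$$

Since $|\Gamma(z,v)-\Gamma(z',v)|\le\min(2/\rho,|z-z'|/|v|)$, we have

$$\int\sup_{|z-z'|\le\delta}|\Gamma(z,v(y))-\Gamma(z',v(y))|\,dF(y)\le C\ell\delta\qquad(1/n\le\delta\le1).\tag{3.12}$$

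**LEMMA 3.4.**

$$T^\pm(t)=Z_0+\frac1n\sum_{|u_i|>\rho}\frac{Z(x_i,0)}{|u_i|}+\int\Gamma\big(Z(0,y),v(y)\big)\,dF(y)+O^*(\rho^\eta).\tag{3.13}$$

PROOF. Call $i$ outer if $|u_i|>\rho$, and inner otherwise. Define

$$p_i=u_iv(r_i),\quad Y_i(y)=Z(x_i,0)\quad\text{for outer }i,$$

$$p_i=u_iV_i,\quad Y_i(y)=Z(0,y)\quad\text{for inner }i.$$

We claim that on the event of Lemma 3.2, with $\delta=C\ell^C\rho^\eta$,

$$\operatorname{sgn}\{p_i+\varepsilon(Y_i(e_i)-\delta)\}\le\operatorname{sgn}\Big\{D(x_i,r_i)\pm\frac1{2n}\Big\}\le\operatorname{sgn}\{p_i+\varepsilon(Y_i(e_i)+\delta)\}.\tag{3.14}$$

If $i$ is outer and $|v(r_i)|>M\rho$, then $|p_i|>M\varepsilon$ and all three signs equal $\operatorname{sgn}p_i$. If $i$ is outer and $|v(r_i)|\le M\rho$, then $|r_i|\le CM\rho$, and Lemmas 3.1(iv) and 3.2 give $|Z(x_i,r_i)-Z(x_i,0)|\le\delta/2$. If $i$ is inner, then $|r_i-e_i|\le C\varepsilon\ell$ by Lemma 3.1(i). Hence $\sqrt n|u_i||v(r_i)-V_i|\le C\rho\ell$, and Lemmas 3.1 and 3.2 give $|Z(x_i,r_i)-Z(0,e_i)|\le\delta/2$. This proves (3.14).

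The expected number of inner $i$ with $\operatorname{sgn}r_i\ne\operatorname{sgn}e_i$ is at most $Cn\rho\varepsilon\ell$. Bernstein's inequality therefore gives

$$\varepsilon\sum_i\operatorname{sgn}p_i=Z_0+O^*(\rho).\tag{3.15}$$

The functions $Y_i$ depend on the whole sample, so we bracket them by members of a finite nonrandom family. Split $[-1,1]$ into $k=\lceil1/\rho\rceil$ equal intervals. Let $g_1,g_2$ range over the functions that are constant on each interval, with values in $n^{-1}\mathbb Z\cap[-M,M]$. Let $\mathcal Z$ consist of those arrays

$$z_i(y)=\Delta(x_i,0)+g_1(u_i)\ \ (i\text{ outer}),\qquad z_i(y)=z_{\rm in}(y)=\Delta(0,y)+g_2(v(y))\ \ (i\text{ inner})$$

that are bounded by $M$. Then $\log|\mathcal Z|\le Ck\ell$. By (3.11), after enlarging the constant in $\delta$, there are $z^\pm\in\mathcal Z$ with

$$Y_i-2\delta\le z_i^-\le Y_i-\delta,\qquad Y_i+\delta\le z_i^+\le Y_i+2\delta.$$

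Put $S(z)=\varepsilon\sum_i\chi(p_i,z_i(e_i))$. By (3.14),

$$S(z^-)\le T^\pm(t)-\varepsilon\sum_i\operatorname{sgn}p_i\le S(z^+).\tag{3.16}$$

For fixed $z\in\mathcal Z$ the variables $\chi(p_i,z_i(e_i))$ are independent and bounded by 2. Their variances sum to at most $4\sum_iP(|p_i|\le\varepsilon M)\le C\sqrt nM\ell$. Bernstein's inequality and a union bound yield

$$\max_{z\in\mathcal Z}|S(z)-ES(z)|=O^*\big(\varepsilon(k\sqrt n)^{1/2}+\varepsilon k\big)=O^*(\rho^{1/2}).\tag{3.17}$$

It remains to compute $ES(z)$. For outer $i$, (3.10) holds with $q_i=1+O(d(x_i)^\eta)$. Using Lemma 3.1(i) for $|u_i|\le1/2$ and Jensen's inequality for the remaining indices, we get

$$\frac1n\sum_{|u_i|>\rho}\frac{d(x_i)^\eta}{|u_i|}\le C\ell(\varepsilon K)^\eta.$$

For the inner indices, the $u_i$ have spacing $2/n$. Counting them gives $\varepsilon\sum_{|u_i|\le\rho}\chi(u_iv,a)=\Gamma(a,v)+O(\varepsilon)$, uniformly in $a$ and $v\ne0$. Hence, uniformly on $\mathcal Z$,

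$$ES(z)=\frac1n\sum_{|u_i|>\rho}\frac{z_i}{|u_i|}+\int\Gamma(z_{\rm in}(y),v(y))\,dF(y)+O^*(\varepsilon^\eta).$$

By (3.12), replacing $z^\pm$ by $Y$ changes the right side by $O(\ell\delta)$. Together with (3.15)–(3.17), this proves (3.13). □

We now reduce (3.13) to the two sums in (3.1).

**LEMMA 3.5.**

$$T^\pm(t)=\Lambda_{\sqrt n}\big(\xi_n-A_n(t)\big)+\zeta_n-B_n(t)+O^*(\rho^\eta).\tag{3.18}$$

PROOF. Put $\rho'=M\rho$ and work on the event of Lemma 3.2. If $|v(y)|>\rho'$, then $\Gamma(z,v(y))=z/|v(y)|$ for $|z|\le M$. Uniformly on $|v(y)|\le\rho'$ we have $Z(0,y)=Z_0+O^*(\rho^\eta)$. Also

$$\int\Gamma(Z_0,v(y))\,dF(y)=Z_0\Big(1+\log\frac1{\rho|Z_0|}\Big),\qquad\frac1n\sum_{|u_i|>\rho}\frac1{|u_i|}=\log\frac1\rho+O\Big(\frac1{n\rho}\Big).$$

Since $\rho^{-2}=\sqrt n$, (3.12) and (3.13) give

$$T^\pm(t)=\Lambda_{\sqrt n}(Z_0)+2Z_0+I_1+I_2+O^*(\rho^\eta),\tag{3.19}$$

where

$$I_1=\frac1n\sum_{|u_i|>\rho}\frac{Z(x_i,0)-Z_0}{|u_i|},\qquad I_2=\int_{|v(y)|>\rho'}\frac{Z(0,y)-Z_0}{|v(y)|}\,dF(y).$$

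By the definition of $Z$,

$$Z(x_i,0)-Z_0=-\varepsilon\sum_j\operatorname{sgn}(r_j)\{\operatorname{sgn}(u_i-u_j)+\operatorname{sgn}u_j\},$$

$$Z(0,y)-Z_0=-\varepsilon\sum_j\operatorname{sgn}(u_j)\{\operatorname{sgn}(y-r_j)+\operatorname{sgn}r_j\}.$$

For each $j$, carry out the sum over $i$ and the integral over $y$. The sum is a Riemann sum with error $O(1/(n\rho))$. We obtain

$$I_1=\varepsilon\sum_j\operatorname{sgn}(u_jr_j)\log(|u_j|\vee\rho)+O(\rho),\qquad I_2=\varepsilon\sum_j\operatorname{sgn}(u_jr_j)\log(|v(r_j)|\vee\rho').$$

Thus $2Z_0+I_1+I_2=\varepsilon\sum_j\psi_j(r_j)+O(\rho)$, where

$$\psi_j(y)=\operatorname{sgn}(u_jy)\{2+\log(|u_j|\vee\rho)+\log(|v(y)|\vee\rho')\}.$$

To find the mean of this sum, use $E\operatorname{sgn}r_j=-v(tx_j)$ and compute $EI_2$ from the definition of $I_2$. The result is $-B_n(t)$, except that $|u_j|$ is replaced by $|u_j|\vee\rho$ in (3.3) and the integral is restricted to $|v(y)|>\rho'$. By Lemma 3.1(i) and (iv), these changes amount to at most $CK(\ell\rho+\rho'^{\,\eta})$.

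By symmetry of $V_j$, we have $E\psi_j(e_j)=0$. The supremum and total variation of $\psi_j$ are $O(\ell)$, and $f$ is bounded. Hence $E\{\psi_j(r_j)-\psi_j(e_j)\}^2\le C\ell^2d(x_j)$. Apply Bernstein's inequality to these differences, and likewise to $\operatorname{sgn}(u_jr_j)-\operatorname{sgn}(u_je_j)$. This gives

$$\varepsilon\sum_j\psi_j(r_j)=\varepsilon\sum_j\psi_j(e_j)-B_n(t)+O^*(\rho^\eta),\qquad Z_0=\xi_n-A_n(t)+O^*(\rho).$$

The terms of $\sum_j\psi_j(e_j)$ and $\sqrt n\zeta_n$ differ only when $|u_j|\le\rho$ or $|V_j|\le\rho'$. There are $O^*(n\rho)$ such indices. With probability at least $1-1/n$, all $|V_j|\ge n^{-2}$, and then each difference is at most $3\ell$. Given the $|V_j|$, the differences have independent symmetric signs. Hoeffding's inequality gives $\varepsilon\sum_j\psi_j(e_j)=\zeta_n+O^*(\rho^{1/2})$.

Finally, $\Lambda_{\sqrt n}$ is odd, and concave on $[0,\sqrt n/e]$. Hence $|\Lambda_{\sqrt n}(w)-\Lambda_{\sqrt n}(w')|\le2\Lambda_{\sqrt n}(|w-w'|)$ for $|w|,|w'|\le C\ell$. Substitution in (3.19) proves (3.18). □

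Define

$$H_n(a,b)=P\big(\Lambda_{\sqrt n}(\xi-a)+\zeta\le b\big)=E\,\Phi\big(a+\lambda_{\sqrt n}(b-\zeta)\big).$$

Changing $a$ or $b$ amounts to shifting $\xi$ or $\zeta$, so $H_n$ is 1-Lipschitz in each argument.

**LEMMA 3.6.** *We have $(\xi_n,\zeta_n)\to_d(\xi,\zeta)$ and*

$$\sup_{a,b}\big|P\big(\Lambda_{\sqrt n}(\xi_n-a)+\zeta_n\le b\big)-H_n(a,b)\big|\le Cn^{-1/4}.$$

PROOF. The variable $-\log|V_j|$ is standard exponential and independent of $\operatorname{sgn}V_j$. Also $\int_0^1(1+\log u)\,du=0$ and $\int_0^1(1+\log u)^2du=1$. Hence $(\xi_n,\zeta_n)$ has covariance matrix $\operatorname{diag}(1,2)+O(\ell^2/n)$. The third absolute moments of its summands add up to $O(\varepsilon)$.

We use the following Berry–Esseen theorem [see Raič (2019)]. For a sum of independent centered vectors in $\mathbb R^2$ with total covariance $I$, the error of the normal approximation on convex sets is at most an absolute constant times the sum of the third absolute moments. It follows that the laws of $(\xi_n,\zeta_n)$ and $(\xi,\zeta)$ differ by $O(\varepsilon)$, uniformly over rectangles.

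The event in the lemma corresponds to a set $\{(x,y):x\le g(y)\}$ with $g$ monotone. Cut the $y$-axis into $k$ intervals of equal probability under $\zeta$. The set then lies between two unions of $k$ rectangles, whose Gaussian probabilities differ by at most $1/k$. The total error is $O(k\varepsilon+1/k)$. Take $k=\lceil n^{1/4}\rceil$. □

PROOF OF THEOREM 3.1. Fix $\gamma>0$ and a finite set of values $s$. By Lemma 3.3 and (2.1), with probability tending to one,

$$\xi_n>s+\gamma\ \Rightarrow\ A_n(\hat\beta_n)\ge s,\qquad \xi_n<s-\gamma\ \Rightarrow\ A_n(\hat\beta_n)\le s$$

for all these $s$. Since $\xi_n\to_dN(0,1)$, a fine grid on a large interval gives (3.4). □

PROOF OF COROLLARY 3.1. I.i.d. carriers almost surely satisfy the conditions on $G_n$, so it suffices to treat fixed carriers. Their sample medians $m_n$ are bounded, and $\int|x-m_n|\,dG_n\to E|X-m|$. Uniform integrability and (F) give $A_n(\sigma s\varepsilon)\to s$ for every $s$. By monotonicity and (3.4), $\sqrt n\hat\beta_n/\sigma=\xi_n+o_p(1)$. The difference between $\xi_n$ and the normalized sum in (1.3) has mean zero and variance at most

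$$2\,|G_n(m)+G_n(m-)-1|,\tag{3.20}$$

which tends to zero. □

PROOF OF THEOREM 3.2. The bound on $B_n$ follows from Lemma 3.1. By (2.1),

$$P(T^+(t)<0)\le P(\hat\beta_n\le t)\le P(T^-(t)\le0).$$

Lemmas 3.5 and 3.6 and the Lipschitz property of $H_n$ now give (3.5).

For (3.6), write $a=A_n(t)$ and $b=B_n(t)$, and first let $|a|\le\ell$. The event $|\zeta|>\ell$ is negligible. On its complement put $y=b-\zeta$ and $w=\lambda_{\sqrt n}(y)$. Then $|w|\le|y|\le C\ell$, so $y=w(\ell/2-\log|w|)$ and $|w|\le3|y|/\ell\le C$. Consequently

$$w-\frac{2y}\ell=\frac2\ell\,w\log|w|=O\Big(\frac{(1+|y|)\log\ell}{\ell^2}\Big).$$

Expand $\Phi(a+w)$ to first order about $a$ and take expectations. Since $|b|\le C|a|$ and $(1+a^2)\sup_{|w|\le C}|\phi'(a+w)|$ is bounded, the Taylor remainder contributes $O(\ell^{-2})$. This proves (3.6) for $|a|\le\ell$. The other cases follow by monotonicity from $a=\pm\ell$, because $b\phi(a)$ is then negligible. □

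PROOF OF THEOREM 3.3. The exponent $c>0$ may decrease from line to line. Put $t_s=\sigma s\varepsilon$. Appendix B shows that, outside a set of designs of probability $O(n^{-c})$,

$$|A_n(t_s)-s|+|B_n(t_s)-\theta s|\le n^{-c}\qquad\text{for all }|s|\le\ell/2.\tag{3.21}$$

Condition on such a design. For $|w|\le2\ell$ and large $n$,

$$\Lambda_{\sqrt n}(w)+\theta w=\Lambda_N(w).\tag{3.22}$$

Apply Lemma 3.5 at the $O(\sqrt n\,\ell)$ points $s\in\varepsilon\mathbb Z$ with $|s|\le\ell/2$. With probability tending to one, $|\xi_n|+|\zeta_n|\le\sqrt\ell$ and, at all these points,

$$T^\pm(t_s)=\Lambda_N(\xi_n-s)+\zeta_n-\theta\xi_n+O(n^{-c}).$$

The main term has derivative at most $-1$ in $s$ on this range. It vanishes at $s=\xi_n+\lambda_N(\zeta_n-\theta\xi_n)=O(\sqrt\ell)$. Now (2.1) gives (3.7).

By (3.5) and (3.21), $P(\hat\beta_n\le t_s)=H_n(s,\theta s)+O(n^{-c})$ for $|s|\le\ell/2$. On $\{|\xi|\le\ell\}$, (3.22) shows that the event defining $H_n(s,\theta s)$ is $\{\xi+\lambda_N(\zeta-\theta\xi)\le s\}$. This gives (3.8). Similarly, (3.6) and (3.21) give (1.5). In both cases monotonicity covers $|s|>\ell/2$.

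Finally, $\ell\lambda_N(y)\to2y$ uniformly on bounded sets, and (3.20) is $O_p(\varepsilon)$. Hence (3.7) yields $\ell R_n=2(\zeta_n-\theta\xi_n)+o_p(1)$, and (1.4) follows from Lemma 3.6. □

## 4. Finite-sample variances

Put $Y=\zeta-\theta\xi\sim N(0,2+\theta^2)$. Regressing $\xi$ on $Y$ shows that the approximation to $\sqrt n\hat\beta_n$ in (3.8) has variance

$$\sigma^2\Big\{\frac2{2+\theta^2}+E\Big(\lambda_N(Y)-\frac{\theta Y}{2+\theta^2}\Big)^2\Big\}.\tag{4.1}$$

For $F=G=\Phi$ we have $\sigma^2=\pi^2/4\approx2.467$. Integration by parts gives

$$J_F=J_G=\int_0^\infty ye^{-y^2/2}\log(2\Phi(y)-1)\,dy\approx-0.430,\qquad\theta\approx1.14.$$

Table 1 compares (4.1) with the Monte Carlo values of HRC, whose standard error is about 0.025. The expectation in (4.1) was approximated by a two-point quadrature rule in $\log|Y|$. The comparison is only illustrative, since we have not proved convergence of moments.

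**TABLE 1.** *The $n$-fold variance of the repeated median slope for Gaussian data*

| $n$ | Simulation (HRC) | Formula (4.1) |
|---|---|---|
| 100 | 1.628 | 1.56 |
| 200 | 1.627 | 1.60 |
| 500 | 1.644 | 1.65 |
| 1,000 | 1.673 | 1.69 |
| 2,000 | 1.825 | 1.73 |
| 5,000 | 1.816 | 1.78 |
| 10,000 | 1.747 | 1.81 |
| 20,000 | 1.848 | 1.83 |
| 40,000 | 1.861 | 1.86 |
| $10^6$ | | 1.96 |
| $10^{12}$ | | 2.16 |
| $\infty$ | | 2.47 |

Formula (4.1) has no fitted constants and is within 0.1 of each simulated value shown. The limiting variance misses each of them by more than 0.6.

## 5. Carrier distributions with point masses

Let the carriers now be i.i.d. from an arbitrary nondegenerate $G$, and put $u(x)=G(x)+G(x-)-1$. Exactly one of three cases occurs:

(a) $P(u(X)=0)=0$ and $\operatorname{ess\,inf}|u(X)|=0$;

(b) $\operatorname{ess\,inf}|u(X)|>0$;

(c) $p=P(u(X)=0)>0$.

Continuous distributions belong to case (a). In case (c), $G$ has an atom $m$ of mass $p$ with $P(X<m)=P(X>m)$. The uniform distribution on $k\ge2$ points belongs to (b) for even $k$ and to (c) for odd $k$.

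Suppose that $f$ is continuous and positive. For $h\in C[0,1]$, let $\mathcal M(h)$ be the median of $h(F(e))/f(e)$, where $e\sim F$. The support of this variable is an interval, so its median is unique. It follows that $\mathcal M$ is continuous in the uniform norm. Put $\mathbb W(a)=\mathbb B(1)-2\mathbb B(a)$, where $\mathbb B$ is standard Brownian motion on $[0,1]$.

**THEOREM 5.1.** *Let $F(0)=1/2$, let $f$ be bounded, continuous and positive, and let $G$ be nondegenerate with finite mean. In cases* (a) *and* (b),

$$\sqrt n\hat\beta_n=\frac1{\sqrt n}\sum_{i=1}^n\frac{w(x_i)\operatorname{sgn}(e_i)}{2f(0)E[Xw(X)]}+o_p(1).\tag{5.1}$$

*Here $w=\operatorname{sgn}u$ in case* (a), *while in case* (b)

$$w(x)=\operatorname{sgn}u(x)+\int\frac{\operatorname{sgn}(x-x')}{|u(x')|}\,dG(x').$$

*In case* (c),

$$\sqrt n\hat\beta_n\to_d\frac{\sqrt{1-p}}{2E|X-m|}\,\mathcal M(\mathbb W),\tag{5.2}$$

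*and there is no centered square integrable $\psi$ with $\sqrt n\hat\beta_n=n^{-1/2}\sum_i\psi(x_i,e_i)+o_p(1)$.*

PROOF. Take $t=s\varepsilon$ with $s$ fixed. Formula (2.2) still holds, and so do (3.9) and (3.10) conditionally on $x_i$.

Let $a$ range over the functions $\operatorname{sgn}(\cdot-x)$ and $\operatorname{sgn}u$. The functions $a(X)\operatorname{sgn}(e-tX-y)$, indexed by $(a,t,y)$, are products of members of two bounded VC classes. They therefore form a Donsker class [van der Vaart and Wellner (1996), Sections 2.6 and 2.10]. In particular, their centered empirical process is bounded in probability and asymptotically equicontinuous in $L_2$. Replacing $t=s\varepsilon$ by $0$ changes it uniformly by $o_p(1)$.

The variables $Z(x,y)$ and $Z_0$ are values of this process plus the drift

$$-\sqrt n\,E\big[a(X)\{v(y+tX)-v(y)\}\big].$$

The drift is bounded. It tends to $-2sf(y)E[Xa(X)]$, uniformly in $a$ and locally uniformly in $y$. Since $E|\operatorname{sgn}(X-x)-\operatorname{sgn}(X-x')|=|u(x)-u(x')|$, we conclude that $\sup|Z|=O_p(1)$ and

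$$\sup_{|u(x)-u(x')|\le\gamma,\ |v(y)|\le\gamma}|Z(x,y)-Z(x',0)|\to_p0\tag{5.3}$$

as $n\to\infty$ and then $\gamma\to0$.

*Case* (a). No point has $G(x-)<1/2<G(x)$, since $|u|$ would be bounded away from zero off that point. Hence $P(u(X)>0)=P(u(X)<0)=1/2$. For $u(x)>0$,

$$P\big(0<u(X)\le u(x)\big)=G(x)-1/2\in[u(x)/2,\,u(x)],$$

and similarly for $u(x)<0$. Thus, for every $\gamma>0$,

$$P(|u(X)|\le\gamma)\le2\gamma,\qquad E\big[|u(X)|^{-1};\,|u(X)|\le\gamma\big]\ge1/2.$$

The second inequality implies $L_n=E[|u(X)|^{-1};|u(X)|>\varepsilon]\to\infty$. Moreover, $E|\operatorname{sgn}(X-x)-\operatorname{sgn}u(X)|=|u(x)|$. As in (5.3), $Z(x,y)-Z_0$ is therefore uniformly small in probability on $\max(|u(x)|,|v(y)|)\le\gamma$ when $\gamma$ is small.

For fixed $M$ and $\gamma$, the expected number of $i$ with $|u_iv(r_i)|\le M\varepsilon$ and $\max(|u_i|,|v(r_i)|)>\gamma$ is $O(\sqrt n)$. Such indices contribute $O_p(1)=o_p(L_n)$ to (2.2).

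Let $S(z)=\varepsilon\sum_i\chi(u_iv(r_i),z)$, and fix $z$ and $R>1$. Carriers with $|u|\le R\varepsilon$ or $|u|>1/2$ contribute $O(1)$ to both $ES(z)$ and $L_n$. The other carriers lie in a bounded set, and for them $q_i$ in (3.10) is uniformly close to 1 when $R$ and $n$ are large. Since $\operatorname{Var}S(z)\le4$, it follows that $S(z)/L_n\to_pz$. Bracketing by monotonicity, as in Lemma 3.3, gives

$$T^\pm(t)/L_n=Z_0+o_p(1)=\varepsilon\sum_jw(x_j)\operatorname{sgn}r_j+o_p(1).$$

*Case* (b). Only indices with $|v(r_i)|=O_p(\varepsilon)$ contribute to the sum in (2.2). Partition the line into finitely many intervals, possibly single points, on each of which $u$ varies by at most $\gamma$. For such an interval $I$ and fixed $z$, the sum $\varepsilon\sum_{x_i\in I}\chi(u_iv(r_i),z)$ has variance $O(\varepsilon)$. By (3.10) and dominated convergence, its mean tends to $z\int_I|u|^{-1}dG$. By monotonicity, the sum converges in probability uniformly for bounded $z$. Using (5.3) and letting $\gamma\to0$, we obtain

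$$T^\pm(t)=Z_0+\int\frac{Z(x,0)}{|u(x)|}\,dG(x)+o_p(1)=\varepsilon\sum_jw(x_j)\operatorname{sgn}r_j+o_p(1).$$

In both cases $w$ is bounded and nondecreasing, and $w(X)$ is nondegenerate with mean zero. Hence $E[Xw(X)]>0$. A computation of mean and variance shows that

$$\varepsilon\sum_jw(x_j)(\operatorname{sgn}r_j-\operatorname{sgn}e_j)\to_p-2sf(0)E[Xw(X)].$$

The grid argument in the proof of Theorem 3.1 now gives (5.1).

*Case* (c). Translate so that $m=0$. By the first part of the proof, $Z(0,\cdot)$ converges weakly, uniformly on compact sets, to

$$\mathcal Y_s(y)=\sqrt{1-p}\,\mathbb W(F(y))-2sf(y)E|X|.$$

The same $\mathbb W$ serves for all $s$. The limit is continuous, and by Fubini's theorem its zero set is almost surely $F$-null.

The measure $n^{-1}\sum_{x_i=0}\delta_{e_i}$ converges weakly to $pF$. Among the indices with $x_i\ne0$, all but $o_p(n)$ contribute the sign $\operatorname{sgn}(x_ie_i)$ to the sum defining $T^\pm$, and these signs average to zero. The continuous mapping theorem yields

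$$\varepsilon T^\pm(s\varepsilon)\to_d\ p\int\operatorname{sgn}\mathcal Y_s(y)\,dF(y).$$

By uniqueness of the median, this limit is positive when $s$ is below the right side of (5.2), and negative when $s$ is above it. Applying (2.1) for rational $s$ proves (5.2), jointly with the convergence to $\mathbb W$.

Suppose finally that a linear representation exists. Then $(\mathbb W,\mathcal M(\mathbb W))$ is centered and jointly Gaussian. The sum of two independent copies, divided by $\sqrt2$, has the same law. Since $\mathcal M$ is homogeneous, this means that $\mathcal M(\mathbb W+\mathbb W')=\mathcal M(\mathbb W)+\mathcal M(\mathbb W')$ almost surely. By continuity, $\mathcal M$ is additive on the support of $\mathbb W$, which contains all continuous functions vanishing at 0 and 1.

Take continuous $h_1,h_2\ge0$ that are positive exactly on $(0,1/3)$ and $(1/3,2/3)$, respectively. Then $\mathcal M(h_1)=\mathcal M(h_2)=0<\mathcal M(h_1+h_2)$, a contradiction. □

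## APPENDIX A

PROOF OF LEMMA 3.2. The function $\bar v(y)=n^{-1}\sum_jv(y+tx_j)$ is continuous and nondecreasing, and $|\bar v-v|\le C\varepsilon K\le C\varepsilon\ell$. Choose $-\infty=b_0<b_1<\dots<b_n=\infty$ with $\bar v(b_k)=-1+2k/n$. We have

$$W(x,y)=\varepsilon\sum_j\operatorname{sgn}(x-x_j)\{\operatorname{sgn}(y-r_j)-v(y+tx_j)\}.$$

An increment $W(x,y)-W(x',y')$ is a sum of independent centered variables bounded by $4\varepsilon$. Its variance is at most $4\tau$, where $\tau=|u(x)-u(x')|+|\bar v(y)-\bar v(y')|$. By Bernstein's inequality, its modulus exceeds $C(\sqrt{\ell\tau}+\varepsilon\ell)$ with probability at most $n^{-5}$. There are at most $2n+1$ sign vectors $(\operatorname{sgn}(x-x_j))_j$. Hence, with probability at least $1-C/n$, the bound holds for all $x,x'$ and all grid points $y,y'$.

The number of residuals in $[b_k,b_{k+1}]$ is a sum of independent indicators with total mean 1. With probability at least $1-1/n$, all these counts are at most $C\ell$. On that event, moving $y$ to an adjacent grid point changes $W$ by at most $C\varepsilon\ell$. This proves (3.11). The bound on $\sup|W|$ follows because $W(x,-\infty)=0$. □

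## APPENDIX B

PROOF OF (3.21). Constants may now depend on $G$. By (F) and (H),

$$|v(h)-2f(0)h|\le C|h|^{1+\eta/2},$$

$$\big|v(y+h)-v(y)-v(h)-2h\{f(y)-f(0)\}\big|\le C|h|^{1+\eta/2}\min(1,|y|)^{\eta/2}.$$

The second bound comes from integrating $|f(y+z)-f(y)-f(z)+f(0)|\le C\min(1,|y|,|z|)^\eta$ over $z$ between $0$ and $h$.

Let $w_0(a)=\operatorname{sgn}a$, $w_1(a)=\operatorname{sgn}(a)\log|a|$ with $w_1(0)=0$, and $\mu_{kn}=n^{-1}\sum_jx_jw_k(u_j)$. Inserting the two bounds in (3.2) and (3.3) gives, for $|s|\le\ell/2$,

$$|A_n(t_s)-2f(0)\sigma s\mu_{0n}|+\big|B_n(t_s)-2f(0)\sigma s\{(2+J_F)\mu_{0n}+\mu_{1n}\}\big|\le\frac{C\ell^3}{n^{\eta/4}}\cdot\frac1n\sum_j|x_j|^{1+\eta/2}.\tag{B.1}$$

The carriers here are centered at their sample median, whose modulus is at most $2\int|x|\,dG_n$. Hence the last average has bounded expectation.

Since $w_k$ is odd, $\mu_{kn}$ is translation invariant. Thus $\mu_{kn}=\int_0^1G_n^{-1}(a)w_{kn}(a)\,da$, where $w_{kn}$ equals $w_k((2j-n-1)/n)$ on $((j-1)/n,j/n]$. Put $\mu_k=\int_0^1G^{-1}(a)w_k(2a-1)\,da$. Then $\mu_0=E|X-m|$ and $\mu_1=J_G\mu_0$.

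With $q=(1+\eta)/\eta$, we have $|w_{kn}|\le\ell$ and $\|w_{kn}-w_k(2\cdot-1)\|_q\le C\ell n^{-1/q}$. Hölder's inequality gives

$$|\mu_{kn}-\mu_k|\le\ell\int|G_n(x)-G(x)|\,dx+C\ell n^{-1/q}.$$

Let $g(x)=\min\{G(x),1-G(x)\}$, so that $g(x)\le C(1+|x|)^{-1-\eta}$. Then $E|G_n(x)-G(x)|\le\min\{(g(x)/n)^{1/2},2g(x)\}$. Splitting the integral at $|x|=n^{1/(1+\eta)}$, we get

$$E|\mu_{kn}-\mu_k|\le C\ell n^{-\eta/(1+\eta)}.\tag{B.2}$$

Since $2f(0)\sigma\mu_0=1$, (3.21) follows from (B.1), (B.2) and Markov's inequality. □
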